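# Posterior Averaging Extends the Range of EBIC: A Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The average extended Bayesian information criterion (AEBIC) of Xue, Luo and Liang replaces the maximized log-likelihood in EBIC by its posterior mean. With polynomially many predictors, their consistency theorem covers models with fewer than $n^{1/6}$ parameters. We prove a consistency theorem for smooth likelihoods that contains theirs. In logistic regression with sub-Gaussian predictors and $\log p=O(n^{1/10})$, it allows a true model of size $s=o(\sqrt n\,\log(np))$ and candidates of size $o(n/\log(np))$. We give a design for which this condition on $s$ is also necessary. On that design, EBIC and the most probable model both fail as soon as $s\gg\sqrt{n\log(np)}$. The reason for the gap is that posterior averaging cancels the squared bias of the profile score.

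**Keywords:** Extended BIC; Generalized Linear Model; Posterior Mean Deviance; Profile Score; Selection Consistency.

## 1 Introduction

Information criteria choose a model by charging a price for each parameter. AIC (Akaike, 1974) and BIC (Schwarz, 1978) measure fit by the maximized likelihood, as does EBIC (Chen and Chen, 2008, 2012), which is designed for a large number $p$ of predictors. DIC (Spiegelhalter et al., 2002) uses a posterior average instead. It is convenient for simulation output, but it is not consistent. Xue, Luo and Liang (2017) joined the two ideas in

$$\mathrm{AEBIC}(S)=-2E\{\ell_n(\beta)\mid X_n,S\}+|S|\log n+2\gamma|S|\log p,$$

where $\ell_n$ is the log-likelihood of the data $X_n$. The case $\gamma=0$ is called ABIC.

Let $s$ be the size of the true model, $q\ge s$ the largest candidate size, $\beta_{\min}$ the smallest nonzero coefficient in absolute value, and $L=\log(np)$. Theorem 2 of Xue et al. gives consistency for $\gamma>1$ when

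$$q^6\log^2n=o(n\log p),\qquad q^4\log^2p=o(n),\qquad \beta_{\min}\gg(q\log p/n)^{1/4}.\tag{1}$$

More is known for related procedures in generalized linear models (GLMs). Barber, Drton and Tan (2016) proved consistency of Bayesian selection for $q=n^\psi$, $\psi<1/3$. Lee, Chae and Martin (2025) allowed signals of order $\sqrt{\log p/n}$ under $s^3\log p=o(n)$. Li and Lu (2026, Proposition 3) require $s^2\log p=o(n)$ and $s^3=o(n\log p)$ for logistic and Poisson regression. All these ranges lie below $s=\sqrt n$.

We show that AEBIC remains consistent beyond that point, and we locate where it stops. For logistic regression with sub-Gaussian predictors and $L=O(n^{1/10})$, the conditions (1) can be replaced by

$$qL=o(n),\qquad s=o(\sqrt n\,L),\qquad \beta_{\min}\ge C\big(\sqrt{L/n}+s/n\big).\tag{2}$$

An example shows that the condition on $s$ cannot be weakened and that the term $s/n$ cannot be removed. In the same example, throughout the range $\sqrt{nL}\ll s\ll\sqrt n\,L$, AEBIC is consistent while EBIC and the posterior mode over models are not. Thus (2) cannot be obtained by approximating AEBIC with either of them.

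Section 2 explains the effect informally. Section 3 states the results for general likelihoods. Section 4 treats GLMs and the example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Intuitions on the Threshold

This section is heuristic and is not used in the proofs. Add one null coefficient $v/\sqrt n$, with unit efficient information, to the true model of a canonical GLM. Up to a constant, the profile log-likelihood is about

$$(Z+B)v-v^2/2.$$

Here $Z$ is standard normal and $B$ is the bias caused by fitting $s$ nuisance parameters. The bias can have order $s/\sqrt n$; see McCullagh and Tibshirani (1990) and Tang and Reid (2020).

Integrating over the nuisance parameters adds a log-determinant (Tierney and Kadane, 1986), whose slope in $v$ is the same number $B$. The posterior of $v$ is therefore about $N(Z+2B,1)$. Apart from penalties, the three procedures credit the extra variable as follows.

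| Measure of fit | Gain |
|---|---|
| Maximized log-likelihood | $(Z+B)^2/2$ |
| Log marginal likelihood | $(Z+2B)^2/2$ |
| Posterior mean log-likelihood | $(Z+B)^2/2-B^2/2-1/2$ |

Against a penalty of order $L$, the first two need $B^2\lesssim L$. The third needs only $|B|\ll L$.

In fixed dimension, this cancellation is related to the agreement of Bayesian and frequentist Bartlett corrections (Bickel and Ghosh, 1990; Ghosh and Mukerjee, 1991). We need it uniformly over models, at dimensions where the Gaussian approximation to the posterior can fail. Katsevich and Katsevich (2026) give Laplace expansions for a single integral at such dimensions. Our proof instead differentiates a conditional mean of the log-likelihood with respect to the added coefficients.

## 3 Asymptotic Consistency of AEBIC

The observations are independent, with log-likelihood $\ell_n$ on $\Theta\subset\mathbb R^p$ and $\ell_n=-\infty$ elsewhere. The true parameter $\beta^*$ has support $S^*$ of size $s\ge1$. Write $\mathbb R^S$ for the vectors vanishing outside $S$. Each candidate $S$, $|S|\le q$, has a prior density $\pi_S$ on $\Theta\cap\mathbb R^S$. Put

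$$\ell(h)=\ell_n(\beta^*+h/\sqrt n)-\ell_n(\beta^*),\qquad \mathcal H_S=\sqrt n(\mathbb R^S-\beta^*),\qquad \lambda=\tfrac12\log n+\gamma\log p.$$

Let $G_S$ be the posterior mean of $\ell$ in model $S$. Then AEBIC maximizes $G_S-\lambda|S|$.

Let $\mathcal V_k$ be the set of vectors with at most $k$ nonzero entries outside $S^*$. Let $\|\cdot\|_U$ be the operator norm of a multilinear form restricted to $\mathbb R^U$. To allow derivatives that grow with the dimension, we use an effective sample size $N\le n$; in Section 4, $N=n$. Define

$$d=s+L,\qquad \rho=\sqrt{d/N},\qquad \tau=d/\sqrt N.$$

Throughout, $qL=o(N)$, and $\ell$ is $C^3$ on $\{h\in\mathbb R^U:\|h\|<r_0\sqrt N\}$ whenever $|U\setminus S^*|\le q$. Here $r_0>0$ and $C_0>1$ are constants. The abbreviation w.h.p. means with probability tending to one.

**(B1)** The score is $W=\nabla\ell(0)=n^{-1/2}\sum_i\xi_i$, with $E\xi_i=0$. Its covariance $H$ satisfies $C_0^{-1}\le a^THa\le C_0$ for unit $a\in\mathcal V_q$. For every fixed $M$, uniformly over $a\in\mathcal V_q$ with $\|a\|^2\le MqL$,
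$$\log Ee^{a^TW}\le\tfrac12(1+o(1))\,a^THa.$$

**(B2)** For each $\eta>0$ and each sufficiently small $r>0$, there is $c>0$ such that w.h.p., for all $h\in\mathcal V_q$,
$$\ell(h)\le W^Th-\tfrac{1-\eta}2h^THh\quad\text{if }\|h\|\le r\sqrt N,\qquad \ell(h)\le-cN\quad\text{otherwise}.$$

**(B3)** There are a nonrandom symmetric trilinear form $T$ and a bounded sequence $\epsilon\ge\rho$ with the following property. For each fixed $M$, w.h.p., for all $U\supseteq S^*$ with $|U\setminus S^*|\le Ms/L$ and all $h\in\mathbb R^U$ with $\|h\|\le M\sqrt d$,
$$\|T\|_U\le \frac{C_M}{\sqrt N},\qquad \|\nabla^2\ell(0)+H\|_U\le C_M\epsilon\rho,\qquad \|\nabla^3\ell(h)+T\|_U\le \frac{C_M\epsilon}{\sqrt N}.$$
If $T\ne0$, then also $n^{-2}\sum_iE\|\xi_{i,S^*}\|^4\le C_0s$, and the $o(1)$ in (B1) is $O(\rho)$ for $a\in\mathbb R^{S^*}$ with $\|a\|^2\le Md$.

**(B4)** For candidates with $|S|\le2s$, on $\{\beta\in\mathbb R^S:\|\beta-\beta^*\|<r_0\sqrt{N/n}\}$ the function $\log\pi_S$ is at least $-C_0sL$ and is $C_0\sqrt s$-Lipschitz.

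Condition (B2) asks for local curvature and global identifiability, not concavity. With $T=0$ and $\epsilon=1$, condition (B3) is an ordinary smoothness assumption. Canonical GLMs can have $\epsilon\to0$, because their Hessian does not involve the response. Condition (B4) covers products of Gaussian, Laplace or Student densities with scales of order one when $\|\beta^*\|^2=O(s)$.

For nonempty $F$ with $|F\setminus S^*|\le q$, put $I=S^*\setminus F$ and $U=S^*\cup F$. Let $w=H_{II}^{-1}W_I$ and, for $e\in\mathbb R^F$, let $\tilde e=e-H_{II}^{-1}H_{IF}e$. Define the efficient information $J$, efficient score $Z$ and bias $B$ of $F$ by

$$e^TJe=\tilde e^TH\tilde e,\qquad e^TZ=\tilde e^TW,\qquad e^T\hat B=-\tfrac12T[\tilde e,w,w],\qquad B=E\hat B.$$

The eigenvalues of $J$ lie in $[C_0^{-1},C_0]$, and $\|\tilde e\|\le C_0\|e\|$. Write $|x|_F^2=x^TJ^{-1}x$ and $Y=H_{S^*S^*}^{-1/2}W_{S^*}$. From now on, fix $M\ge1$.

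**Lemma 1 (Score bounds).** *Assume (B1) and fix $\eta\in(0,1)$. The following hold w.h.p.*

*(i) $\|Y\|^2\le16s+8\sqrt L$.*

*(ii) $\frac12|Z|_F^2\le|F|(\log p+\eta L)$ for every $F$.*

*(iii) Under (B3), $\|\hat B-B\|\le C\rho\sqrt{|F|}(\sqrt L+\tau)$ for every singleton $F\subseteq S^*$, and for every $F$ disjoint from $S^*$ with $|F|\le Ms/L$.*

Put $\Delta_S=\sqrt n\|\beta^*_{S^*\setminus S}\|$. Call a candidate *close* if

$$|S\setminus S^*|L+\Delta_S^2\le Ms.$$

Only close models need a fine analysis. For them we replace $\ell$ by a concave function. Take a sufficiently large constant $M_1$, and set $R_0=M_1\sqrt d$ and $R=M_1^2\sqrt d$. Let $\chi$ be a fixed smooth function equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. With $\ell_2$ the quadratic Taylor polynomial of $\ell$ at zero, define

$$\tilde\ell(h)=\ell_2(h)+\chi(\|h\|/R)\{\ell(h)-\ell_2(h)\}.$$

Let $\mu_S$ have density proportional to $e^{\tilde\ell}$ on $\mathcal H_S$, and put $\tilde G_S=E_{\mu_S}\tilde\ell$. In the next three results, (B1)–(B4) are assumed. Their bounds hold w.h.p., simultaneously over the stated sets, with nonrandom constants.

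**Lemma 2 (Approximation).** *For every nonempty close $S$, $G_S=\tilde G_S+O(1+\tau)$. If also $S\supseteq S^*$, then $\ell$ and $\tilde\ell$ have the same maximum on $\mathcal H_S$, and the marginal likelihood $m(S)$ satisfies*

$$\log m(S)=\ell_n(\beta^*)+\log\pi_S(\beta^*)-\tfrac{|S|}2\log n+\log\int_{\mathcal H_S}e^{\tilde\ell}+O(1+\tau).$$

For $v\in\mathbb R^F$, consider the three ways of eliminating $u\in\mathbb R^I$:

$$P(v)=\max_u\tilde\ell(u+v),\qquad \Lambda(v)=\log\int e^{\tilde\ell(u+v)}du,\qquad \Gamma(v)=\int\tilde\ell(u+v)\,e^{\tilde\ell(u+v)-\Lambda(v)}du.$$

The remainder per coordinate will be

$$\omega=1+\tau+\rho L+\epsilon\tau\sqrt L+\epsilon\tau^2.$$

**Lemma 3 (Elimination of nuisance parameters).** *Suppose $|F\setminus S^*|\le Ms/L$ and $I\neq\emptyset$. Then, for all $v$:*

*(i) $\|\nabla^2P(v)+J\|\le C\rho$, $\ \|\nabla P(0)-Z-\hat B\|\le C\epsilon\tau$, and $\|B\|+\|\hat B\|\le C\tau$;*

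*(ii) $\|\nabla\Lambda(v)-\nabla P(v)-B\|+\|\nabla\Gamma(v)-\nabla P(v)\|\le C\tau(\epsilon+1\{\|v\|>R_0\})$;*

*(iii) $\tilde G_U-\Gamma(0)=\frac12|\nabla P(0)|_F^2-\frac12|B|_F^2+O(|F|\omega)$.*

These lemmas yield the cancellation described in Section 2.

**Theorem 1 (Increments of the posterior mean log-likelihood).** *Let $S=S^*\cup F$ be a candidate, with $F\cap S^*=\emptyset$ and $1\le|F|\le Ms/L$. Then*

$$\max_{\mathcal H_S}\ell-\max_{\mathcal H_{S^*}}\ell=\tfrac12|Z+B|_F^2+O(|F|\omega),$$

$$G_S-G_{S^*}=\tfrac12|Z+B|_F^2-\tfrac12|B|_F^2+O(|F|\omega).$$

The cross term $Z^TJ^{-1}B$ remains. For one added variable, Cauchy–Schwarz bounds it by $C\tau\sqrt L$, which would lose the entire gain. The next lemma removes the factor $\sqrt L$, using the fact that only a few coordinates can carry a large bias.

**Lemma 4 (Cross term).** *Under (B1) and (B3), with the maximum over $F$ disjoint from $S^*$ and $1\le|F|\le Ms/L$,*

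$$\max_F|Z^TJ^{-1}B|/|F|=O_p(\tau+\rho L).$$

**Theorem 2 (Model selection consistency).** *Assume (B1)–(B4) and $qL=o(N)$. Fix $\gamma\ge0$, and suppose that for some fixed $\delta\in(0,1)$,*

$$\tfrac12\log n+(\gamma-1)\log p\ge\delta L.\tag{3}$$

*There is a constant $C_\beta$, depending only on $\gamma$, $\delta$ and the constants in the conditions, with the following property. If*

$$s=o(\sqrt N\,L),\qquad \epsilon s^2=o(NL),\qquad \sqrt n\,\beta_{\min}\ge C_\beta\big(\sqrt L+s/\sqrt N\big),\tag{4}$$

*then w.h.p. $\mathrm{AEBIC}(S^*)<\mathrm{AEBIC}(S)$ for every $S\ne S^*$ with $|S|\le q$.*

Condition (3) holds for every $\gamma>1$. When $p\le n^\kappa$, it holds for $\gamma>1-1/(2\kappa)$, the range that Chen and Chen (2008) found for EBIC. In particular, ABIC is covered when $\kappa<1/2$.

**Corollary 1.** *Assume (A1)–(A7) of Xue et al. (2017) for models of size up to $2q$, as their use of $S\cup S^*$ requires. If (1) holds and $\gamma>1$, then the hypotheses of Theorem 2 hold with $N=n/(q^3\log n)$, $T=0$ and $\epsilon=1$.*

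## 4 Applications to Generalized Linear Models

Let $y_i$ have conditional density $\exp\{y\theta_i-b(\theta_i)+c(y)\}$, where $\theta_i=z_i^T\beta$. In this section the priors satisfy (B4) with $N=n$, $\gamma$ satisfies (3), and $qL=o(n)$.

### 4.1 Fixed Designs

**Corollary 2.** *Suppose that, in a fixed ball around $\beta^*$ and uniformly over $U\supseteq S^*$ with $|U\setminus S^*|\le q$, the matrix $-n^{-1}\nabla^2\ell_n$ on $\mathbb R^U$ is Lipschitz in operator norm, with eigenvalues bounded above and away from zero. Then AEBIC is consistent if $s^2=o(nL)$ and $\beta_{\min}\ge C\sqrt{L/n}$ for a sufficiently large $C$.*

These are local versions of the Hessian conditions of Barber, Drton and Tan (2016). The corollary applies to logistic, Poisson and Gaussian regression.

### 4.2 Random Designs

Suppose that $b''$, $b'''$ and $b''''$ are bounded, as in logistic regression. Let the $z_i$ be i.i.d. and satisfy, for unit $a\in\mathcal V_q$,

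$$E\exp\{(a^Tz)^2/C_0\}\le2,\qquad E\{b''(z^T\beta^*)(a^Tz)^2\}\ge1/C_0.\tag{5}$$

**Corollary 3.** *Under (5), if $s=O(n^{2/3})$, then on an event for the design with probability tending to one, (B1)–(B3) hold conditionally with $N=n$ and $\epsilon=\rho+s^{3/2}/n$. Consequently AEBIC is consistent if (2) holds with a sufficiently large $C$ and $s^{7/2}=o(n^2L)$. The last condition follows from (2) when $L=O(n^{1/10})$.*

### 4.3 An Example Attaining the Threshold

Let $\zeta,g_2,\dots,g_{p-1}$ be independent uniform signs. Consider logistic regression with the bounded, orthonormal predictors

$$z_1=1,\qquad z_j=\sqrt{1+\zeta/2}\;g_j\quad(1<j<p),\qquad z_p=\zeta.$$

Assume $L=O(n^{1/10})$, and take $t=O(n^{3/5})$ with $1\le t<q\le p$. Set $\beta_1^*=1$, $\beta_j^*=n^{-1/3}$ for $2\le j\le t$, and $\beta_j^*=0$ for $t<j<p$. Put $b_*=\frac14\tanh\frac12$.

**Theorem 3 (Sharpness).**

*(i) Let $\beta_p^*=0$, so that $s=t$. Then AEBIC is consistent if and only if $s=o(\sqrt n\,L)$.*

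*(ii) Let $\beta_p^*=0$ and $s/\sqrt{nL}\to\infty$. Then w.h.p. EBIC, with any fixed $\gamma$, prefers $S=S^*\cup\{p\}$ to $S^*$. So does the posterior over models, for any model prior $\pi$ such that $\pi(S)\pi_S(\beta^*)\ge e^{-O(L)}\pi(S^*)\pi_{S^*}(\beta^*)>0$.*

*(iii) Let $\beta_p^*=-b_*t/\{nb''(1)\}$ and $t/\sqrt{nL}\to\infty$. Then w.h.p. AEBIC prefers $S^*\setminus\{p\}$ to $S^*$, although $\beta_{\min}\asymp s/n\gg\sqrt{L/n}$.*

The priors in Section 4 of Xue et al. (2017) satisfy (B4) and the requirement in (ii) in this example.

## 5 Conclusion

AEBIC was introduced as a version of EBIC suited to posterior simulation. The results above show that averaging also has a statistical benefit. Over logistic designs satisfying (5), AEBIC has the worst-case sparsity threshold $\sqrt n\log(np)$, while EBIC and the posterior mode can fail beyond $\sqrt{n\log(np)}$.

The threshold is proved sharp for $\log p=O(n^{1/10})$. We do not know whether the extra condition in Corollary 3 is needed for larger $p$. For likelihoods that admit only $\epsilon=1$, Theorem 2 gives the smaller range $s^2=o(NL)$. Finally, like the theorem of Xue et al., ours concerns the exact criterion. In the regime of Theorem 3(ii), a sampler over models may seldom visit $S^*$, so separate runs within candidate models may be needed.

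## Appendix A Technical Details

Throughout, $n$ is sufficiently large and $C$ may change from line to line.

We use three standard facts. Let $\mu\propto e^{-V}$ on an affine space of dimension at most $2d$. Suppose the eigenvalues of $\nabla^2V$ lie in $[1/(2C_0),2C_0]$, and let $x_0$ be the mode. The inequality of Brascamp and Lieb (1976) gives

$$\operatorname{Var}_\mu f\le2C_0E_\mu\|\nabla f\|^2.\tag{6}$$

It also holds after conditioning $\mu$ on a convex set. For $C^1$ vector fields $g$ that grow polynomially together with their derivatives, integration by parts gives

$$E_\mu(g^T\nabla V)=E_\mu\operatorname{div}g.\tag{7}$$

Use $g=\|x-x_0\|^{2j}(x-x_0)$ recursively in (7), and then Markov's inequality with $j=\lceil d\rceil$. This gives

$$E_\mu\|x-x_0\|^{2j}\le\{4C_0(d+j)\}^j,\qquad \mu\big(\|x-x_0\|>10\sqrt{C_0d}\big)\le e^{-2d}.\tag{8}$$

Note that $e^{-d}\le1/n\le\rho$.

### A.1 Proof of Lemma 1

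By (B1) and Chernoff's bound, uniformly for $a\in\mathcal V_q$ with $a^THa=1$ and $x=O(qL)$,

$$\Pr(a^TW>\sqrt{2x})\le e^{-(1-o(1))x}.\tag{9}$$

**Part (i).** Apply (9) with $x=2s+\sqrt L$ on a $1/2$-net of the $H$-unit sphere of $\mathbb R^{S^*}$. The net has at most $5^s$ points.

**Part (ii).** Put $j=|F|$. Then $|Z|_F$ is the supremum of $a^TW$ over the $H$-unit sphere of the $j$-dimensional space $\{\tilde e\}$. A $1/L$-net has at most $(3L)^j$ points and attains this supremum up to a factor $1-1/L$. There are at most $p^j$ sets $F$. With $x=j(\log p+\eta L/2)$, the total failure probability is at most $\sum_{j\ge1}e^{-j(\eta L/2-o(L))}\to0$.

**Part (iii).** We may assume $T\neq0$. Write $Y=\sum_iY_i$ as a sum of independent centered terms. Then

$$\operatorname{Var}\|Y\|^2\le\sum_iE\|Y_i\|^4+2s\le Cs.$$

Hence w.h.p. $|\|Y\|^2-s|\le\sqrt{dL}$, and in particular $\|Y\|^2\le2d$.

We next use Gaussian linearization, as in Hsu, Kakade and Zhang (2012) and Spokoiny and Zhilova (2013). Let $0\preceq Q\preceq2\,\mathrm{Id}$ be nonrandom, let $t=\frac18\sqrt{L/d}$, and let $g$ be standard normal in $\mathbb R^s$. Set

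$$\Psi=E_g\big[\exp(\sqrt t\,g^TQ^{1/2}Y)\,1\{\|g\|\le3\sqrt d\}\big].$$

Completing the square gives $\Psi\ge\frac12\exp(tY^TQY/2)$ when $\|Y\|^2\le2d$. By (B3),

$$E\Psi\le E_g\exp\{\tfrac t2(1+C\rho)g^TQg\}\le\exp\{\tfrac t2\operatorname{tr}Q+C(t\rho d+t^2d)\}.$$

Markov's inequality now yields

$$\Pr\{Y^TQY-\operatorname{tr}Q>C(\rho d+\sqrt{dL}),\ \|Y\|^2\le2d\}\le e^{-2L}.$$

For each singleton $F$ under consideration, $\hat B-B=CN^{-1/2}(Y^TQ'Y-\operatorname{tr}Q')$, where $Q'$ is nonrandom and symmetric with $\|Q'\|\le1$. Apply the last display to $\mathrm{Id}\pm Q'$, use the bound on $\|Y\|^2-s$, and take a union over at most $p$ singletons. If $F$ is disjoint from $S^*$, the coordinates of $\hat B-B$ are those of its singletons. This proves (iii). ∎

### A.2 Proof of Lemma 2

Let $U\supseteq S^*$ with $|U\setminus S^*|\le Ms/L$. For $\|h\|\le2R$ and $j\le3$, the $j$th derivative of $\ell-\ell_2$ has norm $O(R^{3-j}/\sqrt N)$. That of the cutoff has norm $O(R^{-j})$. Therefore, on all of $\mathbb R^U$,

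$$\|\nabla^3\tilde\ell\|_U\le C/\sqrt N,\qquad \|\nabla^2\tilde\ell+H\|_U\le C\rho.\tag{10}$$

Since $\rho\to0$, facts (6)–(8) apply to $-\tilde\ell$ on any affine subspace of $\mathbb R^U$.

Let $C_1$ denote constants that do not depend on $M_1$. Lemma 1 gives $\|W_U\|\le C_1\sqrt d$, so

$$-C_1\sqrt d\,\|h\|-C_0\|h\|^2\le\tilde\ell(h)\le C_1\sqrt d\,\|h\|-\|h\|^2/(4C_0).\tag{11}$$

Let $S$ be close and let $h_S$ be the point of $\mathcal H_S$ nearest to zero. Then $\|h_S\|^2=\Delta_S^2\le Ms$. Define

$$g(h)=\log\pi_S(\beta^*+h/\sqrt n)-\log\pi_S(\beta^*+h_S/\sqrt n).$$

This function is $C_0\rho$-Lipschitz for $\|h\|<r_0\sqrt N$. Put $\mathcal B=\{h\in\mathcal H_S:\|h\|\le R\}$. The ball of radius $\sqrt d$ around $h_S$ in $\mathcal H_S$ lies in $\mathcal B$ and contains a unit cube. By (11),

$$\int_{\mathcal B}e^{\ell+g}\ge e^{-C_1d}.$$

Use (B2) with $\eta=1/2$. For $R<\|h\|\le r\sqrt N$, we have $\ell(h)\le-\|h\|^2/(8C_0)$ and $g(h)\le\|h\|^2/(32C_0)$. For larger $h$, we have $\ell\le-cN$. Also $\int_{\mathcal H_S}e^g\le e^{(1+C_0)sL}$ by (B4). Since $(1+|x|)e^x\le2e^{x/2}$ for $x\le0$,

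$$\int_{\mathcal H_S\setminus\mathcal B}(1+|\ell|)e^{\ell+g}\le2(64\pi C_0)^de^{-R^2/(64C_0)}+2e^{-cN/2+(1+C_0)sL}\le e^{-(C_1+2)d}$$

for large $M_1$. On $\mathcal B$, $|\ell|\le Cd$. Conditioning the posterior on $\mathcal B$ thus changes $G_S$ and $\log m(S)$ by $O(1)$. By (11), the same argument applies to $\mu_S$.

It remains to remove $g$. Let $\nu=\mu_S(\cdot\mid\mathcal B)$. By (6), $\operatorname{Var}_\nu\ell\le Cd$ and $\operatorname{Var}_\nu e^g\le C\rho^2E_\nu e^{2g}$. The latter implies $\operatorname{Var}_\nu e^g\le C\rho^2(E_\nu e^g)^2$. Hence

$$\left|\frac{E_\nu(\ell e^g)}{E_\nu e^g}-E_\nu\ell\right|\le C\rho\sqrt d=C\tau.$$

This proves the first claim. If $S\supseteq S^*$, then $h_S=0$ and $|g|\le C\tau$ on $\mathcal B$, which gives the formula for $m(S)$. Both $\ell$ and $\tilde\ell$ vanish at zero and are negative outside $\mathcal B$, so their maxima agree. ∎

### A.3 Proof of Lemma 3

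Let $h_v$ maximize $\tilde\ell$ on $v+\mathbb R^I$. By (11), $\|h_v\|\le C_1(\sqrt d+\|v\|)$. Thus $\|h_v\|\le R/2$ whenever $\|v\|\le R_0$.

Fix a unit $e\in\mathbb R^F$ and put $e_v=\partial_eh_v\in e+\mathbb R^I$. Differentiating the first-order condition gives

$$\nabla^2\tilde\ell(h_v)[e_v,x]=0\qquad(x\in\mathbb R^I).\tag{12}$$

The vector $\tilde e$ satisfies the same equation with $H$ in place of the Hessian. By (10), $\|e_v-\tilde e\|\le C\rho$.

**Part (i).** The first bound follows from $\nabla^2P(v)[e,e]=\nabla^2\tilde\ell(h_v)[e_v,e_v]$. The third follows from $\|w\|^2\le Cd$ and $E\|w\|^2\le Cs$.

The first-order condition at $h_0$ gives $\|h_0-w\|\le C\rho\sqrt d$. By Taylor's formula and (B3),

$$\partial_eP(0)=\tilde e^T\nabla\ell(h_0)=e^TZ+\nabla^2\ell(0)[\tilde e,h_0]-\tfrac12T[\tilde e,h_0,h_0]+O(\epsilon\tau).$$

Since $\tilde e^THh_0=0$, the second term is $O(\epsilon\tau)$. Replacing $h_0$ by $w$ in the third term costs $O(\rho\tau)$. This proves the remaining bound.

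**Part (ii).** For $x\in\mathbb R^I$, put

$$V(x)=\tilde\ell(h_v)-\tilde\ell(h_v+x),\qquad f(x)=\partial_eV(x)=e_v^T\{\nabla\tilde\ell(h_v)-\nabla\tilde\ell(h_v+x)\}.$$

In this part, expectations are under the density proportional to $e^{-V}$. We have $\Lambda=P+\log\int e^{-V}$ and $\Gamma=P-EV$. Differentiation under the integral is justified by (10), and gives

$$\partial_e(\Lambda-P)=-Ef,\qquad \partial_e(P-\Gamma)=Ef-\operatorname{Cov}(V,f).\tag{13}$$

We have $f(0)=0$, and $\nabla f(0)=0$ by (12). Moreover,

$$\nabla^2f(x)=-\nabla^3\tilde\ell(h_v+x)[e_v,\cdot,\cdot].$$

Let $Q$ be the matrix of $T[\tilde e,\cdot,\cdot]$ on $\mathbb R^I$, and put $f_0(x)=\frac12x^TQx$. The norm of $\nabla^2f-Q$ is $O(N^{-1/2})$ everywhere. It is $O(\epsilon N^{-1/2})$ when $\|v\|\le R_0$ and $\|x\|\le R/2$. With $\epsilon_v=\epsilon+1\{\|v\|>R_0\}$, it follows from (8) that

$$E\{|f-f_0|+\|x\|\,\|\nabla f-\nabla f_0\|\}\le C\epsilon_v\tau.\tag{14}$$

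Apply (7) to the field $H_{II}^{-1}Qx$. Because $\nabla V=H_{II}x+O(\rho\|x\|)$,

$$Ef_0=\tfrac12\operatorname{tr}(H_{II}^{-1}Q)+O(\rho\tau)=-e^TB+O(\rho\tau).$$

Together with (13) and (14), this proves the bound for $\Lambda$.

Next apply (7) to the field $(f-Ef)x$. This gives $\operatorname{Cov}(x^T\nabla V,f)=E(x^T\nabla f)$. Setting $\psi=V-\frac12x^T\nabla V$, we obtain the exact identity

$$\partial_e(P-\Gamma)=E(f-\tfrac12x^T\nabla f)-\operatorname{Cov}(\psi,f).$$

The first term is $O(\epsilon_v\tau)$ by (14), since $f_0=\frac12x^T\nabla f_0$. For the second,

$$\|\nabla\psi\|=\tfrac12\|\nabla V-(\nabla^2V)x\|\le C\|x\|^2/\sqrt N,\qquad \|\nabla f\|\le C\|x\|/\sqrt N.$$

By (6) and (8), $|\operatorname{Cov}(\psi,f)|\le Cd^{3/2}/N=C\rho\tau$. This proves (ii).

**Part (iii).** Put $j=|F|$, and now take expectations under $\mu_U$. The $F$-component $v$ has density proportional to $e^\Lambda$, and $\tilde G_U=E\Gamma(v)$. By (8) and (11), $\mu_U(\|v\|>R_0)\le e^{-2d}$.

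Since $E\nabla\Lambda(v)=0$, part (ii) and a coordinatewise application of (6) give

$$E\nabla P(v)=-B+O(\epsilon\tau),\qquad E\|\nabla P(v)-E\nabla P(v)\|^2\le Cj.\tag{15}$$

By (i) and Lemma 1, $\|\nabla P(0)\|^2\le C(jL+\tau^2)$. Also

$$\nabla P(v)=\nabla P(0)-Jv+O(\rho\|v\|).$$

Consequently $E\|v\|^2\le C(jL+\tau^2)$. Completing the square gives

$$P(v)-P(0)=\tfrac12|\nabla P(0)|_F^2-\tfrac12|\nabla P(v)|_F^2+O\big(\rho\|v\|^2+\rho\|\nabla P(0)\|^2\big).$$

By (15), its expectation is $\frac12|\nabla P(0)|_F^2-\frac12|B|_F^2+O(j\omega)$. By (ii), replacing $P$ with $\Gamma$ on the left changes the expectation by at most

$$C\tau E(\epsilon_v\|v\|)\le C\epsilon\tau(\sqrt{jL}+\tau)\le Cj\omega.\qquad∎$$

### A.4 Proof of Theorem 1

Here $I=S^*$, so $\Gamma(0)=\tilde G_{S^*}$. With $j=|F|$, Lemmas 1(iii) and 3(i) give

$$\|\nabla P(0)-Z-B\|\le C\sqrt j\,(\rho\sqrt L+\epsilon\tau).$$

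Since $\|Z+B\|\le C(\sqrt{jL}+\tau)$, it follows that $|\nabla P(0)|_F^2=|Z+B|_F^2+O(j\omega)$. The second expansion now follows from Lemmas 2 and 3(iii). The first follows from Lemma 2 and

$$\max P-P(0)=\tfrac12(1+O(\rho))|\nabla P(0)|_F^2.\qquad∎$$

### A.5 Proof of Lemma 4

The proof applies chaining to a thresholded Richardson iteration for $J^{-1}B$. Put $k_1=Ms/L$. We may assume $k_1\ge1$, so $d\le Cs$. Also $2k_1\le q$.

For sets disjoint from $S^*$, the quantities $Z,B,J$ are restrictions of vectors and a matrix indexed by the whole complement of $S^*$. In this proof, $Z,B,J$ denote those full objects. For $|F|=k\le k_1$, put

$$y^F=J_{FF}^{-1}B_F/\tau,\qquad \Phi(y)=y+(B/\tau-Jy)/C_0.$$

The map $y\mapsto\Phi(y)_F$ is a contraction of $\mathbb R^F$ with factor $\kappa_0=1-C_0^{-2}$ and fixed point $y^F$. By (B1) and (B3),

$$\|\Phi(y)_{F'}\|\le C(1+\|y\|)\qquad(y\in\mathbb R^F,\ |F'|\le k_1).\tag{16}$$

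Fix $\kappa\in(\kappa_0,1)$. Put $n_t=\lceil\kappa^{-2t}\rceil$, and let $t_0$ be the largest $t\ge0$ with $n_t\le k_1$. Start from $y_0=0$. For $1\le t\le t_0$, obtain $y_t$ from $\Phi(y_{t-1})$ by keeping only the entries that lie in $F$ and are among its $n_t$ largest in absolute value. Ties are broken by index.

We have $\|y_t\|\le\kappa_0\|y_{t-1}\|+C$, so the iterates are bounded. By (16), every entry outside the $n_t$ largest is at most $C\kappa^t$ in absolute value. Thus

$$\|y_t-y^F\|\le\kappa_0\|y_{t-1}-y^F\|+C\sqrt k\,\kappa^t,$$

and therefore $\|y_t-y^F\|\le C\sqrt k\,\kappa^t$.

The iterates are nonrandom. Given $y_{t-1}$, there are at most $(1+n_t)^k$ possibilities for $y_t$. As $F$ ranges over sets of size $k$, the increment $y_t-y_{t-1}$ thus takes at most $e^{Ckt^2}$ values.

Fix a large $x$. Since $t_0\le CL$, we have $xkt^2=O(qL)$, and (9) applies. Outside an event of probability at most $\sum_{k,t\ge1}2e^{-(x/2-C)kt^2}$, all increments satisfy

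$$|Z^T(y_t-y_{t-1})|\le C\sqrt x\,kt\kappa^t.$$

This probability is arbitrarily small for large $x$. Summing over $t$ gives $|Z^Ty_{t_0}|\le C\sqrt x\,k$. Finally, by Lemma 1(ii),

$$\tau|Z^T(y^F-y_{t_0})|\le C\tau\sqrt{kL}\sqrt{k/k_1}\le Ck\rho L.\qquad∎$$

### A.6 Proof of Theorem 2

Condition (4) and $L=o(N)$ give $\tau=o(L)$ and $\epsilon\tau^2=o(L)$. Hence $\omega=o(L)$. Choose

$$\eta=\delta/12,\qquad c_1=\eta/(4C_0),\qquad M=34/c_1.$$

For $S\neq S^*$, write $k=|S\setminus S^*|$ and $k'=|S^*\setminus S|$. We must show that

$$D_S:=G_S-G_{S^*}-\lambda(k-k')<0.$$

We use $\log p+\delta L\le\lambda\le(1+\gamma)L$ and

$$\Delta_S^2\ge k'C_\beta^2(L+s^2/N).\tag{17}$$

We take $C_\beta\ge1$. The constants $C$ below do not depend on it.

**Case 1: $S$ is close and $S\supset S^*$.** Theorem 1 and Lemmas 1 and 4 give, uniformly,

$$G_S-G_{S^*}=\tfrac12|Z|_F^2+Z^TJ^{-1}B+O(k\omega)\le k\{\log p+\eta L+o_p(L)\}.$$

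W.h.p. this is less than $k\lambda$.

**Case 2: $S$ is close and $k'\ge1$.** By (17), $k'\le Ms/L<s$. Apply Lemma 3 with $F=S\triangle S^*$, for which $I=S\cap S^*\neq\emptyset$. Parts (i) and (ii), followed by Lemma 1(ii), give

$$\begin{aligned}\Gamma(v)-\Gamma(0)&\le Z^Tv-\tfrac12v^TJv+C\rho\|v\|^2+C\tau\|v\|\\&\le\frac{|Z|_F^2}{2(1-2\eta)}-\frac{\eta\|v\|^2}{2C_0}+C\tau^2\\&\le(k+k')(\log p+6\eta L)-\frac{\eta\|v\|^2}{2C_0}+C\tau^2.\end{aligned}$$

The quantity $\tilde G_S$ is an average of $\Gamma(v)$ over vectors with $\|v\|\ge\Delta_S$.

Now apply Lemma 3(iii) with $F=S^*\setminus S$. The set $I$ is unchanged, and hence so is $\Gamma(0)$. Since $\omega\le C(L+\tau^2)$,

$$\tilde G_{S^*}\ge\Gamma(0)-Ck'(L+\tau^2).$$

Lemma 2 then gives $D_S\le Ck'(L+\tau^2)-\eta\Delta_S^2/(2C_0)$. As $\tau^2\le2s^2/N+L$, this is negative by (17) when $C_\beta$ is large.

**Case 3: $S$ is not close.** Convexity and (7) give $\tilde G_{S^*}\ge\max_{\mathcal H_{S^*}}\tilde\ell-s\ge-s$. Thus $G_{S^*}\ge-s-o(L)$. We bound $G_S$ by $\sup_{\mathcal H_S}\ell$ and use (B2).

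Points with $\|h\|>r\sqrt N$ contribute at most $-cN+s+o(L)+\lambda s<0$ to the resulting bound on $D_S$.

For the other points, put $U=S\cup S^*$ and $F=S\setminus S^*$. Then $W_U^TH_{UU}^{-1}W_U=\|Y\|^2+|Z|_F^2$, where the last term is absent if $k=0$. Lemma 1 gives

$$\ell(h)\le\frac{W_U^TH_{UU}^{-1}W_U}{2(1-2\eta)}-\frac{\eta\|h\|^2}{2C_0}\le16s+8\sqrt L+k(\log p+6\eta L)-2c_1\Delta_S^2.$$

For large $C_\beta$, (17) gives $\lambda k'\le c_1\Delta_S^2$. The resulting bound on $D_S$ is

$$17s+o(L)-c_1(kL+\Delta_S^2).$$

It is negative because $kL+\Delta_S^2\ge\max(Ms,L)$. ∎

### A.7 Proof of Corollary 1

We use the following features of the i.i.d. setting of Xue et al.

- The information matrices have eigenvalues bounded above and away from zero.
- The score entries at $\beta^*$ are $O(q)$. The second partial derivatives have an envelope with bounded second moment, and the third are bounded.
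- In each model, the expected log-density has a maximizer $\beta_{S,0}$, with a fixed ball around it inside the parameter space. The loss from the maximum is at least $c(\|\beta-\beta_{S,0}\|^2\wedge1)$. This is (A6), with the sign used in their proofs.
- The priors are uniformly Lipschitz, and $\pi_S(\beta_{S,0})\ge c$.
- The difference $n^{-1}(\ell_n-E\ell_n)$ tends to zero uniformly in probability (their Lemma 1(i)).

Considering $p\ge n$ and $p<n$ separately, (1) gives $q^4L\log n=o(n)$. It also gives $q^5\log n=o(nL)$. Hence $qL=o(N)$ and $s^2=o(NL)$. Moreover $n\beta_{\min}^2\gg\sqrt{nq\log p}\gg L$, so (4) holds.

For $a$ as in (B1), $|a^T\xi_i|/\sqrt n\le C\sqrt{q^4L/n}\to0$. This gives (B1).

Take $n^{-2}$-nets of the fixed balls around $\beta^*$ in all relevant spaces $\mathbb R^U$. Together they have $e^{O(qL)}$ points. Symmetrization and Hoeffding's maximal inequality show that the entries of $\nabla^2\ell-E\nabla^2\ell$ are uniformly $O_p(\sqrt{qL/n})$ on the nets. Bounded third derivatives extend this to the balls. The operator norms are thus $O_p(\sqrt{q^3L/n})=o_p(\rho)$. Also $\|\nabla^3\ell\|_U\le Cq^{3/2}/\sqrt n\le C/\sqrt N$. This gives (B3).

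On these balls, $\ell(h)=W^Th+E\ell(h)+o_p(1)\|h\|^2$, and Lemma 1 gives $\|W_U\|=o_p(\sqrt N)$. Taylor's formula now proves (B2) for $\|h\|\le r\sqrt N$. The loss bound proves it on the rest of the balls. Outside the balls, combine the loss bound with the uniform convergence.

Finally, let $\beta\in\mathbb R^S$ with $\|\beta-\beta^*\|\le r_0\sqrt{N/n}$. Its expected log-density is within $o(1)$ of the global maximum, so $\|\beta-\beta_{S,0}\|=o(1)$ uniformly. Hence $\pi_S(\beta)\ge c/2$, and (B4) follows. ∎

### A.8 Proofs of Corollaries 2 and 3

Conditionally on the design,

$$\ell(h)=W^Th-K(h),\qquad K(h)=\log Ee^{h^TW},\qquad \nabla^2K(0)=H.$$

Suppose that the eigenvalue bounds hold and that, for small $r$,

$$|K(h)-\tfrac12h^THh|\le C(\sqrt r+qL/n)\|h\|^2\qquad(h\in\mathcal V_q,\ \|h\|\le r\sqrt n).\tag{18}$$

Then (B1) and the first part of (B2) follow. By Lemma 1, $\|W_U\|=o_p(\sqrt n)$ uniformly. Thus $\ell\le-cn$ on the sphere $\|h\|=r\sqrt n$, and concavity gives the rest of (B2).

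In Corollary 2, $\|\nabla^3K\|_U\le C/\sqrt n$. This gives (18), and also (B3) with $T=0$ and $\epsilon=1$. Theorem 2 applies.

For Corollary 3, Bernstein's inequality on $1/4$-nets gives the eigenvalue bounds w.h.p., since $qL=o(n)$. We claim that w.h.p., for all $0\le k\le q$, all unit $a\in\mathcal V_k$ and all sets $\mathcal I$ of $j\ge1$ observations,

$$\sum_{i\in\mathcal I}(a^Tz_i)^2\le C\{j\log(en/j)+s+kL\}.\tag{19}$$

For fixed $a$ and $\mathcal I$, (5) shows that the sum exceeds $C_0(j+x)$ with probability at most $e^{-x}$. There are at most $(en/j)^j$ sets $\mathcal I$, and $1/2$-nets for the spheres in $\mathcal V_k$ have at most $p^k5^{s+k}$ points in total. A union bound, summed over $j$ and $k$, proves (19).

By (19), at most $Crn$ indices have $|a^Tz_i|>r^{-1/2}$. Applying (19) again to those indices gives

$$n^{-1}\sum_i(a^Tz_i)^2\min(1,r|a^Tz_i|)\le C(\sqrt r+qL/n).$$

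Since $b''$ is bounded and Lipschitz, (18) follows.

For $k\le Ms/L$, (19) bounds the $j$th largest $|a^Tz_i|$ by $C\alpha_j$, where $\alpha_j=\sqrt{\log(en/j)}+\sqrt{s/j}$. Direct summation gives

$$\sum_j\alpha_j^3\le C(n+s^{3/2}),\qquad \sum_j\alpha_j^3\min(1,\rho\alpha_j)\le C(n\rho+s^{3/2}).\tag{20}$$

Take $T=\nabla^3K(0)$. Since $b'''$ is bounded and Lipschitz, (20) and the rearrangement inequality give the derivative bounds in (B3), with $\epsilon=\rho+s^{3/2}/n$. Taylor's formula gives the $O(\rho)$ refinement of (B1). The fourth-moment condition holds because $b''''+3(b'')^2$ is bounded and $n^{-2}\sum_i\|z_{i,S^*}\|^4=O_p(s^2/n)$.

It remains to check (4). Multiplying $s^{7/2}=o(n^2L)$ by $s=o(n/L)$ gives $s=o(n^{2/3})$. If $s\le\sqrt n$, then $\epsilon s^2=O(n)$. Otherwise $\epsilon\le Cs^{3/2}/n$, so again $\epsilon s^2=o(nL)$. Theorem 2 applies along every sequence of designs in the events above, which gives unconditional consistency. Finally, if $L=O(n^{1/10})$, then (2) gives $s^{7/2}=o(n^{7/4}L^{7/2})=o(n^2L)$. ∎

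### A.9 Proof of Theorem 3

The design is sub-Gaussian with $Ezz^T=\mathrm{Id}$, and $E(z^T\beta^*-1)^2\to0$. Hence (5) holds and the population information is $b''(1)\mathrm{Id}+o(1)$ in operator norm. Corollary 3 applies with $\epsilon\to0$ and $\epsilon\tau=O(1)$. Since $n^{-1/3}\gg\sqrt{L/n}+s/n$, it proves sufficiency in (i).

For the remaining claims we may assume $t\ge\sqrt n$, passing to a subsequence in (i). Then $\tau\sim t/\sqrt n$. Take $F=\{p\}$, so that $I=\{1,\dots,t\}$ in every case. We have $H_{UU}=b''(1)\mathrm{Id}+o_p(1)$, and so $\tilde e_p=e_p+o_p(1)$. By the law of large numbers,

$$\sum_{a\in I}T[e_p,e_a,e_a]=n^{-3/2}\sum_ib'''(z_i^T\beta^*)\,\zeta_i\{1+(t-1)(1+\zeta_i/2)\}=\{\tfrac12b'''(1)+o_p(1)\}\tau.$$

Since $\|T\|_U\le C/\sqrt n$ and $-b'''(1)/b''(1)=\tanh\frac12$,

$$J=b''(1)+o_p(1),\qquad B=\{b_*+o_p(1)\}\tau.\tag{21}$$

By (20) and Lyapunov's theorem, $Z$ converges in distribution to $N(0,b''(1))$.

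**Part (i), necessity.** Suppose $s\ge c\sqrt n\,L$ along a subsequence. Then $\omega+\lambda\le C\tau$. For $S=S^*\cup\{p\}$, Theorem 1 gives w.h.p.

$$G_S-G_{S^*}-\lambda\ge ZB/J-C\tau.$$

By (21), this is positive whenever $Z$ exceeds a fixed constant. That event has positive limiting probability, so AEBIC is inconsistent.

In the other two parts $L=o(\tau^2)$. Thus $\omega=o(\tau^2)$, and Lemmas 1 and 3 give $P'(0)=B+o_p(\tau)$. Since $\tau=o(R_0)$, Lemma 3 gives, uniformly for $|v|=O(\tau)$,

$$\Gamma(v)-\Gamma(0)=Bv-\tfrac12Jv^2+o_p(\tau^2),\qquad \Lambda(v)-\Lambda(0)=2Bv-\tfrac12Jv^2+o_p(\tau^2).\tag{22}$$

**Part (ii).** By Theorem 1, the maximized log-likelihood gains $B^2/(2J)+o_p(\tau^2)$. This exceeds any penalty of order $L$. For the posterior, integrate $e^{\Lambda(v)-\Lambda(0)}$ over a unit interval around $2B/J$. Lemma 2 and (22) show that the log posterior odds of $S$ against $S^*$ are at least $2B^2/J-o_p(\tau^2)-O(L)$, which tends to infinity.

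**Part (iii).** The model $I$ fixes $v$ at $v_0=-\sqrt n\,\beta_p^*=B/J+o_p(\tau)$. It is close, because $v_0^2=o(s)$. By (22) and Lemma 3(iii),

$$\tilde G_I-\Gamma(0)=\frac{B^2}{2J}+o_p(\tau^2),\qquad \tilde G_{S^*}-\Gamma(0)=o_p(\tau^2).$$

Lemma 2 gives $G_I>G_{S^*}$ w.h.p. The model $I$ also has the smaller penalty, so AEBIC prefers it. ∎
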